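\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumerate,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\eps}{\varepsilon}
\newcommand{\fro}{\mathrm{F}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\MC}{\mathrm{MC}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\wh}{\widehat}

\title[Second-order guarantees for LOT Wassmap]{Linearized Wasserstein
dimensionality reduction with sharp second-order guarantees}
\author{Claude}
\date{Autonomous unpublished manuscript}

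\begin{document}

\begin{abstract}
LOT Wassmap embeds $N$ probability measures in $\R^d$ by solving $N$ transport
problems from one reference measure. Cloninger, Hamm, Khurana and Moosm\"uller
bound its error by a multiple of $\tau_1+\tau_2$, where $\tau_1$ measures how
far the data are from being flat and $\tau_2$ is the error of linearization. We
show that $\tau_2$ can be removed when the reference is an interior data point.
If the data and the reference lie within Wasserstein distance $\eps$ of the
interior of a flat submanifold, the algorithm recovers the coordinates of the
nearest points on it with error $O(\eps^2)$. These results assume no density,
bounded support or compatibility, and their constants do not depend on the
dimension. For a compatible log-concave reference at any distance from the
data we obtain $O(\eps^{2/3})$, where the sharp stability theory of transport
maps gives $O(\eps^{1/3})$. Using $k$ samples per measure in dimension $n\ge5$
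adds $O(k^{-2/n})$. Examples show that the exponents $2$, $2/3$ and $2/n$ are
optimal for this algorithm.
\end{abstract}

\maketitle
\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction}

Images, documents and cell populations are often recorded as probability
measures $\mu_1,\dots,\mu_N$ on $\R^n$, and much of their variation is often due
to a few parameters. The Wassmap algorithm \cite{HHK} looks for these parameters
by applying multidimensional scaling (MDS) to the Wasserstein distances
$W_2(\mu_i,\mu_j)$. It requires about $N^2/2$ transport problems. The LOT Wassmap
algorithm of Cloninger, Hamm, Khurana and Moosm\"uller \cite{CHKM} requires only
$N$. It uses linearized optimal transport (LOT) \cite{WSBOR}: a reference
$\sigma$ is transported to each $\mu_i$ by a map $T_i$, and the output
$z_1,\dots,z_N\in\R^d$ consists of the leading principal components of the $T_i$
in $L^2(\sigma)$.

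The main theorem of \cite{CHKM} (Theorem 3.3 and Corollary 3.4 there) concerns
centered points $y_1,\dots,y_N$ spanning $\R^d$ for which
\begin{equation}\label{eq:taus}
\bigl|W_2^2(\mu_i,\mu_j)-|y_i-y_j|^2\bigr|\le\tau_1,\qquad
\bigl|W_2^2(\mu_i,\mu_j)-\|T_i-T_j\|_\sigma^2\bigr|\le\tau_2 .
\end{equation}
Let $Y$ and $Z$ have columns $y_i$ and $z_i$. If
$2\|Y^\dagger\|^2N(\tau_1+\tau_2)\le1$, the theorem gives
\begin{equation}\label{eq:old}
\min_{Q\in\mathcal O(d)}\|Z-QY\|_\fro\le(1+\sqrt2)\,\|Y^\dagger\|\,N\,(\tau_1+\tau_2).
\end{equation}
The hard term is $\tau_2$. Its estimate in \cite{CHKM} needs a regular reference
and data generated by almost compatible deformations, and it has a H\"older
exponent below $1/6$.

We improve \eqref{eq:old} in two ways.
\begin{enumerate}
\item \textbf{Approximation guarantees.} For an interior reference, flatness of
the data already forces the linearization to be accurate. Moreover, the error is
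quadratic in the distance from the data to a flat submanifold.
\item \textbf{Finite samples.} The embedding converges at the rate of the
squared Wasserstein distance between a measure and its empirical version. This
holds for linear programming and for Sinkhorn plans, with or without compact
support.
\end{enumerate}

\subsection{Previous work}
Bounds on $\tau_2$ usually compare the data with measures $\nu_i$ on which LOT is
an isometry, such as the compatible families of \cite{MC,JCP}. If
$W_2(\mu_i,\nu_i)\le\eps$, the triangle inequality gives
$\tau_1+\tau_2=O(\omega)$, where $\omega$ is the largest $L^2(\sigma)$ distance
between the optimal maps to $\mu_i$ and to $\nu_i$. In \cite{CHKM} this is
combined with the bound $\omega=O(\eps^{p/(6p+16n)})$ of Delalande and M\'erigot
\cite{DM}, for targets with $p$ moments. For bounded targets the sharp bound is
now known to be $\omega=O(\eps^{1/3})$. It was proved for uniform references on
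convex bodies in \cite{OAI} and extended to log-concave references in
\cite{LM,Ruan,WW}. Smooth and strongly convex potentials give $\omega=O(\eps)$
\cite{MBNW}. This approach cannot go beyond first order, because
$\omega\ge\max_iW_2(\mu_i,\nu_i)$.

For data lying exactly on a smooth, possibly curved submanifold, Hamm,
Moosm\"uller, Schmitzer and Thorpe \cite{HMST} show that LOT is accurate to
leading order close to the reference. Our submanifolds are flat, but the data may
lie off them and far from the reference. Perturbation bounds for MDS appear in
\cite{AJP,VA}. The first of these also treats landmark MDS, a different algorithm
that avoids linearization by using at least $d+1$ distances per data point.

Our starting point is the Lang--Schroeder--Sturm inequality for nonnegatively
curved spaces \cite{LS,Sturm}, whose equality case is known to force flatness
\cite{Yokota}. Lemma \ref{lem:key} is a quantitative form of that rigidity for
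transport plans. The use of extendable geodesics to obtain second-order estimates
is familiar from the study of barycenters \cite{ALP}.

\subsection{Approximation guarantees}

\begin{theorem}[Informal version of Theorems \ref{thm:metric}--\ref{thm:fixed}]
\label{thm:informal}
The bound \eqref{eq:old} holds with no smallness condition, and with
$\tau_1+\tau_2$ replaced by
\begin{enumerate}[(a)]
\item $C\tau_1$, if $\sigma$ is a data point whose parameter is interior to the
convex hull of the $y_i$;
\item $C\eps^2$, if $\sigma$ and the data are within distance $\eps$ of a flat
submanifold, their nearest points on it are interior, and the $y_i$ are the
coordinates of these nearest points;
\item $C(\eps+\omega^2)$, if the data are within distance $\eps$ of interior
points $\nu_i$ of a flat submanifold, and $\sigma$ is any reference for which LOT
is an isometry on the $\nu_i$.
\end{enumerate}
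The constants are explicit and depend only on the Euclidean geometry of the
parameters. A corresponding bound holds for each individual $z_i$.
\end{theorem}

We add three comments.
\begin{itemize}
\item In (a) and (b) the measures may be discrete, singular or unbounded, and
optimal plans need not be unique. In (b), any data point can be the reference.
\item Part (c) keeps a fixed reference, as in \cite{CHKM}. It doubles the
exponent obtained there, and turns the sharp exponent $1/3$ for maps into a sharp
exponent $2/3$ for the embedding.
\item The interior hypotheses do not appear in \cite{CHKM}. Some such hypothesis
is needed to remove $\tau_2$; see Section \ref{sec:conditions}.
\end{itemize}

\subsection{Finite samples}
Suppose each measure is observed through $k$ samples, and let $n\ge5$. For linear
programming, the argument of \cite[Theorem 4.2]{CHKM} gives a sampling error of
order $k^{-1/n}$, up to logarithms, when the maps are Lipschitz. (The formula
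displayed there contains $k^{-2/n}$, but the estimate it takes from \cite{DGS}
bounds the \emph{squared} map error.) For Sinkhorn plans the rate in \cite{CHKM}
is at best $k^{-1/(n+2)}$, under further smoothness. We prove the rate $k^{-2/n}$
for both solvers. In cases (a) and (b) we assume no regularity of the maps.

\subsection{Organization of the paper}
Section \ref{sec:notation} fixes notation, and Section \ref{sec:main} contains
the main theorems. Sections \ref{sec:compact} and \ref{sec:noncompact} treat
sampled measures. Section \ref{sec:conditions} discusses the hypotheses, and
Section \ref{sec:examples} shows that the bounds are sharp. The supporting lemmas
are proved in Appendices \ref{ap:helper}--\ref{ap:noncompact}.

\section{Notation and Background}\label{sec:notation}

\subsection{Linear algebra preliminaries}
We write $|\cdot|$ for the Euclidean norm, $B(y,r)$ for a closed ball, and $e_i$
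for standard basis vectors. For a matrix, $\|\cdot\|$ is the spectral norm,
$\|\cdot\|_\fro$ the Frobenius norm and ${}^\dagger$ the pseudoinverse. For a
random vector, $\|\cdot\|$ is the $L^2$ norm. The norm of $L^2(\sigma;\R^n)$ is
$\|\cdot\|_\sigma$. We put $J=I-\frac1N\mathbf1\mathbf1^\top$.

We use the following inequality of Tu et al.\ \cite[Lemma 5.4]{Tu}. If
$Y,Z\in\R^{d\times N}$ and $Y$ has rank $d$, then
\begin{equation}\label{eq:Tu}
\min_{Q\in\mathcal O(d)}\|Z-QY\|_\fro^2\le
\frac{\|Y^\dagger\|^2}{2(\sqrt2-1)}\,\|Z^\top Z-Y^\top Y\|_\fro^2 .
\end{equation}

\subsection{Optimal transport preliminaries}
All measures are probability measures on $\R^n$ with finite second moment. A plan
$\gamma\in\Gamma(\sigma,\mu)$ is a coupling of $\sigma$ and $\mu$. Its cost is
$c(\gamma)=\int|x-x'|^2d\gamma$, and $W_2^2(\sigma,\mu)$ is the least cost. The
plan is \emph{$\zeta$-optimal} if $c(\gamma)\le W_2^2(\sigma,\mu)+\zeta$. Its
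\emph{barycentric projection} is $T_\gamma(x)=\E[X'\mid X=x]$, where
$(X,X')\sim\gamma$. A map that induces an optimal plan is written $T_\sigma^\mu$.

We use three standard facts \cite{Villani}: Kantorovich duality, the gluing
lemma, and that an optimal plan is concentrated on the subdifferential of a
proper lower semicontinuous convex function. Probability spaces are enlarged by
gluing whenever needed.

\subsection{Flat submanifolds}
\begin{definition}
A \emph{flat} is a family $\W=\{\nu_y\}_{y\in\Xi}$, with $\Xi\subset\R^d$, such
that $W_2(\nu_y,\nu_{y'})=|y-y'|$ for all $y,y'\in\Xi$. For $r>0$ we put
$\Xi_r=\{y:B(y,r)\subset\Xi\}$.
\end{definition}
This is the model used in \cite{CHKM}. The set $\Xi$ need not be convex or
connected. Examples include the translates of a measure, its coordinatewise
dilations, and every geodesic segment.

\section{The LOT Wassmap Algorithm and Main Theorems}\label{sec:main}

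\subsection{The algorithm}
The input consists of a reference $\sigma$, data $\mu_1,\dots,\mu_N$ and a
dimension $d$.
\begin{enumerate}[1.]
\item Compute plans $\gamma_i\in\Gamma(\sigma,\mu_i)$. Put $T_i=T_{\gamma_i}$ and
$\bar T=\frac1N\sum_iT_i$.
\item Let $\Sigma_d^2$ and $V_d$ hold the $d$ leading eigenvalues and
eigenvectors of the matrix $G_{ij}=\ip{T_i-\bar T}{T_j-\bar T}_\sigma$.
\item Return the columns $z_i$ of $Z=\Sigma_dV_d^\top$.
\end{enumerate}
For empirical inputs this is \cite[Algorithm 2]{CHKM}, which performs step 2 by a
truncated SVD without forming $G$.

\subsection{MDS perturbation bounds}
Put $\Lambda_{ij}=\|T_i-T_j\|_\sigma^2$ and $\Delta_{ij}=|y_i-y_j|^2$. We say the
algorithm has \emph{distortion at most $t$} if $|\Lambda_{ij}-\Delta_{ij}|\le t$
for $1\le i,j\le N$. Translating the $y_i$ does not affect this property, and
$Y$ always denotes the matrix of the $y_i$ after centering.

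\begin{proposition}\label{prop:mds}
Let $y_1,\dots,y_N$ be centered and span $\R^d$, and put
$s=(\sqrt N\|Y^\dagger\|)^{-1}$. If the distortion is at most $t$, there is
$Q\in\mathcal O(d)$ such that
\begin{equation}\label{eq:embed}
\|Z-QY\|_\fro\le1.1\,\|Y^\dagger\|\,N\,t,\qquad
|z_i-Qy_i|\le\frac{2t}{s}\Bigl(1+\frac{|y_i|}{s}\Bigr)\quad(1\le i\le N).
\end{equation}
\end{proposition}

Here $s^2$ is the least eigenvalue of the covariance of the $y_i$. With
$t=\tau_1+\tau_2$, the first bound contains \eqref{eq:old}. That bound is a
direct consequence of \eqref{eq:Tu}; our main task is to estimate $t$.

\begin{proof}
Let $E=G-Y^\top Y=-\frac12J(\Lambda-\Delta)J$. Since $\|J\|=1$ and $Je_i$ has
$\ell^1$ norm at most $2$,
\[
\|E\|_\fro\le Nt/2,\qquad |Ee_i|\le\sqrt N\,t,\qquad |E_{ii}|\le2t .
\]
As $Z^\top Z$ is a best rank-$d$ approximation of $G$, we have
$\|Z^\top Z-Y^\top Y\|_\fro\le2\|E\|_\fro\le Nt$. The first bound follows from
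\eqref{eq:Tu}. Fix a $Q$ for which it holds.

Suppose $t\le s^2$. By Weyl's inequality, the $d$-th eigenvalue of $G$ is at
least $Ns^2/2$, so $\|(ZZ^\top)^{-1}Z\|\le\sqrt2/(s\sqrt N)$. The $i$-th column
of the identity $ZZ^\top Z=ZG$ can be written
\[
ZZ^\top(z_i-Qy_i)=Z\bigl((QY-Z)^\top Qy_i+Ee_i\bigr).
\]
Hence $|z_i-Qy_i|\le\sqrt2\,(t/s)(1.1|y_i|/s+1)$, which gives the second bound.

If $t>s^2$, then $|z_i|^2\le G_{ii}\le|y_i|^2+2t$. Thus
$|z_i-Qy_i|\le2|y_i|+\sqrt{2t}$, which gives the second bound as well.
\end{proof}

\subsection{Main theorems}
By Proposition \ref{prop:mds}, each value of $t$ below yields both embedding
bounds in \eqref{eq:embed}. The first theorem involves only finitely many
distances.

\begin{theorem}\label{thm:metric}
Let $y_0,\dots,y_N\in\R^d$, $\tau_1,\kappa\ge0$ and $\alpha>0$. Assume that for
$1\le i,j\le N$,
\begin{enumerate}[(i)]
\item $W_2^2(\mu_i,\mu_j)\ge|y_i-y_j|^2-\tau_1$;
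\item $W_2^2(\sigma,\mu_i)\le|y_i-y_0|^2+\kappa$;
\item $y_0-(y_i-y_0)/\alpha\in\conv\{y_1,\dots,y_N\}$.
\end{enumerate}
Then for all $\zeta$-optimal plans the distortion is at most
\[
t=(1+\alpha)^2(2\tau_1+4\kappa+4\zeta).
\]
\end{theorem}

Condition (iii) holds for some $\alpha$ whenever $y_0$ is interior to the convex
hull, and for $\alpha=1$ if the hull is symmetric about $y_0$. If $\sigma$ is a
data point with parameter $y_0$, the first inequality in \eqref{eq:taus} gives
(i) and (ii) with $\kappa=\tau_1$. Optimal plans then give
$t=6(1+\alpha)^2\tau_1$, with no hypothesis on $\tau_2$.

\begin{proof}
Translate so that $y_0=0$. By (iii), there is a probability vector $\pi^i$ with
$\sum_a\pi^i_ay_a=-y_i/\alpha$. The vector $w^i=e_i+\alpha\pi^i$ has total mass
$1+\alpha$ and satisfies $\sum_aw^i_ay_a=0$. Apply Lemma \ref{lem:key} with
$\mathcal A=\mathcal I=\{1,\dots,N\}$, $\kappa_a=\kappa+\zeta$,
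$\tau_{ab}=\tau_1$ and $\bar\eta=(1+\alpha)^2(\kappa+\zeta+\tau_1/2)$.
\end{proof}

In the next theorem the parameter of the reference need not be interior to the
hull of the data. The flat $\W$ is not known to the algorithm.

\begin{theorem}\label{thm:second}
Let $\W$ be a flat and write $\mu_0=\sigma$. Let $r>0$ and $K\ge1$. Assume that
for $0\le i,j\le N$, the measure $\nu_{y_i}$ is a nearest point of $\W$ to
$\mu_i$, and
\[
W_2(\mu_i,\nu_{y_i})\le\eps,\qquad y_i\in\Xi_r,\qquad |y_i-y_j|\le Kr .
\]
Then for all $\zeta$-optimal plans the distortion is at most
\[
t=52K^2\eps^2+8K\zeta .
\]
In particular, if the plans are optimal and $Y$ has rank $d$, then
\[
\min_{Q\in\mathcal O(d)}\|Z-QY\|_\fro\le58\,\|Y^\dagger\|\,N\,K^2\eps^2 .
\]
\end{theorem}

\begin{proof}
We use the lifts, feet and heights defined in Appendix \ref{ap:helper}. By Lemma
\ref{lem:pyth}(a), each $\mu_i$ has a lift with foot $y_i$ and height at most
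$\eps$. The nearest-point hypothesis and the bound on $W_2(\mu_i,\nu_{y_i})$ are
used only through this fact.

Translate so that $y_0=0$. For $1\le i\le N$, introduce an auxiliary index $i'$
and put
\[
y_{i'}=-y_i/K\in B(0,r)\subset\Xi,\qquad \mu_{i'}=\nu_{y_{i'}} .
\]
The measure $\mu_{i'}$ has a lift with foot $y_{i'}$ and height $0$. Let
$\gamma_{i'}$ be an optimal plan from $\sigma$ to $\mu_{i'}$. Since
$|y_i-y_{j'}|\le(K+1)r$, Lemma \ref{lem:pyth}(b) shows that \eqref{eq:keyhyp}
holds with
\begin{equation}\label{eq:table}
\begin{gathered}
\kappa_i=4\eps^2+\zeta,\qquad \kappa_{i'}=\eps^2,\\
\tau_{ij}=2K\eps^2,\qquad \tau_{ij'}=(K+1)\eps^2,\qquad \tau_{i'j'}=0 .
\end{gathered}
\end{equation}
Take $\mathcal I=\{1,\dots,N\}$ and $w^i=e_i+Ke_{i'}$. Then $\sum_aw^i_ay_a=0$,
and
\begin{align*}
\sum_{a,b}w^i_aw^j_b\eta_{ab}
&=(1+K)\bigl((4+K)\eps^2+\zeta\bigr)+K\eps^2+K(K+1)\eps^2\\
&=(2K^2+7K+4)\eps^2+(1+K)\zeta\le13K^2\eps^2+2K\zeta .
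\end{align*}
Lemma \ref{lem:key} completes the proof.
\end{proof}

We now allow the reference to be far from $\W$. The hypothesis \eqref{eq:compat}
is the isometry property for which compatibility is used in \cite{CHKM}.

\begin{theorem}\label{thm:fixed}
Let $\W$ be a flat and $K\ge1$. For $1\le i,j\le N$, let $y_i\in\Xi_r$,
$|y_i-y_j|\le Kr$, $\nu_i=\nu_{y_i}$ and $W_2(\mu_i,\nu_i)\le\eps$. Assume there
are optimal maps with
\begin{equation}\label{eq:compat}
\|T_\sigma^{\nu_i}-T_\sigma^{\nu_j}\|_\sigma=W_2(\nu_i,\nu_j)\qquad(1\le i,j\le N).
\end{equation}
Then for all plans with $\int|x'-T_\sigma^{\nu_i}(x)|^2d\gamma_i\le\omega^2$, the
distortion is at most
\[
t=4Kr\eps+6K\omega^2 .
\]
\end{theorem}

\begin{proof}
Let $X\sim\sigma$ and $(X,X_i)\sim\gamma_i$. Let $S$ be the realization
\eqref{eq:real} of $\W$ built from $y_*=y_1$ and $X_*=T_\sigma^{\nu_1}(X)$. By
\eqref{eq:compat}, the pair $(X_*,T_\sigma^{\nu_i}(X))$ is an optimal coupling.
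The uniqueness in Lemma \ref{lem:flat} gives $S_{y_i}=T_\sigma^{\nu_i}(X)$, so
$\|X_i-S_{y_i}\|\le\omega$. If $|q-y_i|=r$, then
\begin{equation}\label{eq:sphere}
W_2^2(\mu_i,\nu_q)\ge2rW_2(\mu_i,\nu_q)-r^2\ge r^2-2r\eps .
\end{equation}
Apply Lemma \ref{lem:square} with $b=2r\eps$ and with $\mathcal F$ generated by
$X$.
\end{proof}

\begin{corollary}\label{cor:holder}
In the setting of Theorem \ref{thm:fixed}, let the plans be optimal.
\begin{enumerate}[(a)]
\item Let $n\ge2$, let $\sigma$ be log-concave with mean $0$ and identity
covariance, and let all $\mu_i,\nu_i$ be supported in $B(0,R)$. Then the
distortion is at most $4Kr\eps+1734\,K(nR)^{4/3}\eps^{2/3}$.
\item Let $\sigma$ have a density bounded above and below by positive constants
on a convex body, which is its support. Let all $\mu_i,\nu_i$ have $p$-th moment
at most $M_p$, where $p>n$ and $p\ge4$. Then the distortion is at most
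$4Kr\eps+C_{\sigma,p,M_p}K\eps^{p/(3p+8n)}$.
\end{enumerate}
\end{corollary}

\begin{proof}
Under the hypotheses of (a), \cite[Corollary 5]{WW} states that
$\|T_\sigma^{\mu_i}-T_\sigma^{\nu_i}\|_\sigma\le17(nR)^{2/3}W_2(\mu_i,\nu_i)^{1/3}$.
Under those of (b), the same norm is at most
$C_{\sigma,p,M_p}W_1(\mu_i,\nu_i)^{p/(6p+16n)}$ by \cite{DM}; see also
\cite[Theorem 5.1]{CHKM}. Since $W_1\le W_2$, both bounds give values of $\omega$
for Theorem \ref{thm:fixed}.
\end{proof}

\section{Bounds for compactly supported measures}\label{sec:compact}

Write $\mu_0=\sigma$. For $0\le i\le N$, let $\wh\mu_i$ be the empirical measure
of $k\ge2$ independent samples from $\mu_i$, and put $\wh\sigma=\wh\mu_0$. We do
not assume independence between different $i$, so one of the observed point clouds
may serve as the reference. The algorithm is now run on
$\wh\sigma,\wh\mu_1,\dots,\wh\mu_N$. For $0<\delta<1$, put
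\[
\rho_n(k)=\begin{cases}k^{-1/2},&n\le3,\\ k^{-1/2}\log(1+k),&n=4,\\
k^{-2/n},&n\ge5,\end{cases}
\qquad
\Upsilon=R^2\Biggl(C_n\rho_n(k)+\sqrt{\frac2k\log\frac{N+1}\delta}\Biggr),
\]
where $C_n$ is the constant in \eqref{eq:entropy}.

\subsection{Using the linear program or an inexact solver}
The linear program is the case $\zeta=0$ of the following theorem.

\begin{theorem}\label{thm:compact}
Let $\mu_0,\dots,\mu_N$ be supported in $B(0,R)$. In (b) and (c), assume the same
of $\nu_y$ for $y$ in the balls $B(y_i,r)$. With probability at least $1-\delta$,
all $\zeta$-optimal plans $\gamma_i\in\Gamma(\wh\sigma,\wh\mu_i)$ give distortion
at most
\begin{enumerate}[(a)]
\item $(1+\alpha)^2(2\tau_1+4\kappa+4\zeta+48\Upsilon)$, in the setting of
Theorem \ref{thm:metric};
\item $52K^2\eps^2+8K\zeta+192K^2\Upsilon$, in the setting of Theorem
\ref{thm:second};
\item $400KL^2(R\eps+\zeta+\Upsilon)$, in the setting of Theorem \ref{thm:fixed},
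provided $\mu_i=(\nabla\phi_i)_\sharp\sigma$ for convex functions $\phi_i$ on
$\R^n$ with $L$-Lipschitz gradients, $L\ge1$.
\end{enumerate}
\end{theorem}

\begin{proof}
We work on the event of Lemma \ref{lem:sample}. Replacing one or both arguments
by their empirical versions changes each squared distance below by at most
$8\Upsilon$.

(a) Apply Theorem \ref{thm:metric} to the empirical measures, with
$\tau_1+8\Upsilon$ and $\kappa+8\Upsilon$.

(b) Repeat the proof of Theorem \ref{thm:second} with the same auxiliary
measures, now transported from $\wh\sigma$. The bounds \eqref{eq:keyhyp} hold
after adding $8\Upsilon$ to each number in \eqref{eq:table}. Each $\eta_{ab}$
then increases by $12\Upsilon$, and $4\bar\eta$ increases by
$48(1+K)^2\Upsilon\le192K^2\Upsilon$.

(c) Let $(X,\wh X)$ be an optimal coupling of $\sigma$ and $\wh\sigma$, so that
$\|X-\wh X\|^2\le4\Upsilon$. Let $(\wh X,X_i)\sim\gamma_i$, with $X_i$
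independent of $X$ given $\wh X$. Build $S$ from $X$ as in the proof of Theorem
\ref{thm:fixed}, so that $S_{y_i}=T_\sigma^{\nu_i}(X)$.

We apply Lemma \ref{lem:dual} twice, with $\phi=\phi_i$. For
$(\sigma',\mu')=(\sigma,\nu_i)$ we use \eqref{eq:MC} and
$W_1(\mu_i,\nu_i)\le\eps$. For $(\sigma',\mu')=(\wh\sigma,\wh\mu_i)$ we use Lemma
\ref{lem:sample}. This gives
\begin{align*}
\|S_{y_i}-\nabla\phi_i(X)\|^2&\le2L(3R\eps+R\eps)=8LR\eps,\\
\|X_i-\nabla\phi_i(\wh X)\|^2&\le2L(3L\Upsilon+3\Upsilon+2\Upsilon+\zeta/2)
\le16L^2\Upsilon+L\zeta .
\end{align*}
Also $\|\nabla\phi_i(X)-\nabla\phi_i(\wh X)\|^2\le4L^2\Upsilon$. Therefore
\[
\|X_i-S_{y_i}\|^2\le\omega^2:=3(8LR\eps+L\zeta+20L^2\Upsilon).
\]
Let $\mathcal F$ be generated by $(X,\wh X)$, so that
$\E[X_i\mid\mathcal F]=T_i(\wh X)$. By \eqref{eq:sphere} and Lemma
\ref{lem:sample}, Lemma \ref{lem:square} applies with $b=2r\eps+4\Upsilon$. We
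have $r\le R$, because two measures on $B(0,R)$ are at distance at most $2R$. The
distortion is thus at most
$2Kb+6K\omega^2\le KL^2(148R\eps+18\zeta+368\Upsilon)$.
\end{proof}

\subsection{Using entropic regularization (Sinkhorn)}
The Sinkhorn plan with parameter $\beta>0$ minimizes
$\frac12c(\gamma)+\beta D_{\mathrm{KL}}(\gamma\,\|\,\wh\sigma\otimes\wh\mu_i)$
over $\Gamma(\wh\sigma,\wh\mu_i)$.

\begin{corollary}\label{cor:sinkhorn}
Sinkhorn plans between empirical measures of $k$ samples are
$(2\beta\log k)$-optimal. Hence Theorem \ref{thm:compact} holds for them with
$\zeta=2\beta\log k$, and any $\beta\le R^2\rho_n(k)/\log k$ gives the same rate
as the linear program.
\end{corollary}

\begin{proof}
Each atom of $\wh\mu_i$ has mass at least $1/k$. Thus every plan has density at
most $k$ with respect to $\wh\sigma\otimes\wh\mu_i$, and its divergence lies in
$[0,\log k]$. Now compare the Sinkhorn objective with its value at an optimal
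plan.
\end{proof}

This choice of $\beta$ decays faster than the one in \cite{CHKM}, so it may
require more Sinkhorn iterations.

\section{Bounds for non-compactly supported measures}\label{sec:noncompact}

Theorem \ref{thm:second} applies to arbitrary measures, so unbounded supports can
be handled without truncation. Sampling moves a measure both across $\W$ and
along it. The first displacement enters the error quadratically. The second is,
to first order, an ordinary sample mean.

\begin{theorem}\label{thm:noncompact}
In the setting of Theorem \ref{thm:second}, let $\eps\le r$. Assume that
$\int|x-m_i|^4d\mu_i\le M^4$, where $m_i$ is the mean of $\mu_i$, and that
\[
w_k:=\max_{0\le i\le N}\E\,W_2^2(\wh\mu_i,\mu_i)\le\frac{\delta r^2}{16N}.
\]
With probability at least $1-\delta$, all $\zeta$-optimal plans
$\gamma_i\in\Gamma(\wh\sigma,\wh\mu_i)$ give distortion at most
\[
C\Bigl(K^2\eps^2+K\zeta+\frac N\delta\Bigl(K^2w_k+\frac{KM(r+M)}{\sqrt k}\Bigr)\Bigr),
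\]
where $C$ is an absolute constant.
\end{theorem}

The proof is in Appendix \ref{ap:noncompact}. If $\int|x-m_i|^qd\mu_i\le M^q$ for
all $i$ and some $q>4$, then $w_k\le C_{n,q}M^2\rho_n(k)$ by
\cite[Theorem 1]{FG}. The rate in $k$ is then the same as in the compact case.
This covers Gaussian data and references, and Corollary \ref{cor:sinkhorn} again
supplies $\zeta$ for Sinkhorn plans. We have not optimized the factor $N/\delta$.

\section{Conditions on $\sigma$ and $\W$}\label{sec:conditions}

The nearest-point hypothesis of Theorem \ref{thm:second} is easy to verify.
Suppose $W_2(\mu,\nu_y)\le\eps$ for some $y\in\Xi_{r+2\eps}$. Every $\nu_{y'}$
with $|y'-y|>2\eps$ is at distance more than $\eps$ from $\mu$. By compactness, a
nearest point exists, and its parameter lies in $B(y,2\eps)\subset\Xi_r$. If
$\Xi=\R^d$, as for translations, one may take $K=1$.

Condition (ii) of Theorem \ref{thm:metric} is necessary in the following sense.
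Whenever transport maps from some reference have small distortion, a reference
satisfying (ii) with small $\kappa$ exists.

\begin{proposition}
Let the $y_i$ be centered, $N\ge2$. Suppose that maps $T_i$ with
$(T_i)_\sharp\sigma=\mu_i$ have distortion at most $t$. Then the reference
$\bar T_\sharp\sigma$ satisfies (ii) and (iii) of Theorem \ref{thm:metric} with
$y_0=0$, $\kappa=3t/2$, and some $\alpha\le N-1$ that depends only on the $y_i$.
\end{proposition}

\begin{proof}
We have
\[
W_2^2(\bar T_\sharp\sigma,\mu_i)\le\|T_i-\bar T\|_\sigma^2
=\frac1N\sum_j\Lambda_{ij}-\frac1{2N^2}\sum_{j,l}\Lambda_{jl}\le|y_i|^2+\frac{3t}2 .
\]
Moreover, $-y_i/(N-1)$ is the mean of the other $y_j$.
\end{proof}

The condition $\tau_1=0$ by itself does not produce such a reference.

\begin{example}
Let $u_1,u_2,u_3\in\R^2$ be the unit vectors at angles $0,\pi/3,2\pi/3$, and let
$\mu_i=\frac12(\delta_{u_i}+\delta_{-u_i})$. All three Wasserstein distances
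equal $1$, so $\tau_1=0$ when the $y_i$ form a unit equilateral triangle. For any
signs $\chi_i\in\{\pm1\}$,
\[
\sum_{i<j}|\chi_iu_i-\chi_ju_j|^2=6-(\chi_1\chi_2+\chi_2\chi_3-\chi_1\chi_3)\ge5 .
\]
Hence, for every reference and all transport maps, some $\Lambda_{ij}$ is at
least $5/3$. With $N=3$ and $d=2$ we have $|z_i-z_j|^2=\Lambda_{ij}$, so the
embedding error is bounded away from zero.
\end{example}

\section{Examples}\label{sec:examples}

\subsection{Example 1: dilation manifold}
We show that the term $K^2\eps^2$ in Theorem \ref{thm:second} is sharp up to an
absolute constant. Fix $r>0$, $K\ge1$, an even $N$, and $0<\vartheta\le\pi/4$.
For $y\in\Xi=[0,\infty)$, let $\nu_y$ be uniform on the two points
$y(\cos\vartheta,\pm\sin\vartheta)$. This is a flat. Let $\sigma$ be the Dirac
mass at $(r/\cos\vartheta,0)$. Then
\[
W_2^2(\sigma,\nu_y)=(y-r)^2+\eps^2,\qquad \eps:=r\tan\vartheta ,
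\]
so $y_0=r$. Let half of the data equal $\nu_r$ and the other half
$\nu_{(K+1)r}$. The barycentric projections are the constants
$(y_i\cos\vartheta,0)$, so $Z=\pm Y\cos\vartheta$. Now
$\|Y\|_\fro=\|Y^\dagger\|^{-1}=\sqrt NKr/2$ and
$1-\cos\vartheta\ge\frac14\tan^2\vartheta$. Therefore
\[
\min_Q\|Z-QY\|_\fro=(1-\cos\vartheta)\|Y\|_\fro\ge\tfrac1{16}\|Y^\dagger\|NK^2\eps^2 .
\]
If the data are instead $\nu_0$ and $\nu_{(1+\alpha)r}$ with $\alpha\ge1$, then
Theorem \ref{thm:metric} applies with $\tau_1=0$ and $\kappa=\eps^2$. The same
computation gives an error of at least
$\frac1{16}\|Y^\dagger\|N(1+\alpha)^2\kappa$. Thus the term $(1+\alpha)^2\kappa$
is sharp too.

\subsection{Example 2: translation manifold with a fixed reference}
We show that the exponent $2/3$ in Corollary \ref{cor:holder}(a) is sharp. Let
$n\ge2$ and let $\sigma$ be uniform on $[-\sqrt3,\sqrt3]^n$. By
\cite[Proposition 7]{WW}, there are measures $\lambda,\lambda'$ on $B(0,1)$ with
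$\eps=W_2(\lambda,\lambda')>0$ arbitrarily small and
$\|T_\sigma^{\lambda'}-T_\sigma^\lambda\|_\sigma^2\ge c_n\eps^{2/3}$.

Let $\nu_y$ be the translate of $\lambda$ by $ye_1$, and let $y_1=-1$, $y_2=1$.
Then \eqref{eq:compat} holds. Take $\mu_1=\nu_{y_1}$, and let $\mu_2$ be the
translate of $\lambda'$ by $e_1$. We get
\[
|z_1-z_2|^2=\|2e_1+T_\sigma^{\lambda'}-T_\sigma^\lambda\|_\sigma^2
\ge4-4\eps+c_n\eps^{2/3}.
\]
The embedding error is therefore at least $c_n'\eps^{2/3}$ for small $\eps$. This
remains true for the nearest-point parameters, which differ from the $y_i$ by at
most $2\eps$. For the same data, the reference $\mu_1$ recovers those parameters
with error $O(\eps^2)$, by Theorem \ref{thm:second}.

\subsection{Example 3: sampled translation manifold}
We show that the rate $k^{-2/n}$ is attained for $n\ge5$. Let $\sigma$ be uniform
on $[0,1]^n$, and let $\mu_1,\mu_2$ be its translates by $-e_1$ and $e_1$. Sample
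all three independently and use optimal plans given by permutations. Let
$\wh\lambda_1,\wh\lambda_2$ be $\wh\mu_1,\wh\mu_2$ translated back to the cube.
Since $(T_1,T_2)$ couples $\wh\mu_1$ and $\wh\mu_2$,
\[
\E|z_1-z_2|^2\ge\E W_2^2(\wh\mu_1,\wh\mu_2)
=4+\E W_2^2(\wh\lambda_1,\wh\lambda_2)\ge4+c_nk^{-2/n}.
\]
For the last step, note that balls of radius a small multiple of $k^{-1/n}$ about
the atoms of $\wh\lambda_1$ cover at most half of the cube. Since
$|z_1-z_2|\le2+\sqrt n$, the expected embedding error is at least
$c_n'k^{-2/n}$. This is a lower bound for LOT Wassmap. We make no claim about
other estimators.

\appendix

\section{Helper Lemmas}\label{ap:helper}

Gluing two plans bounds the inner product of their displacements from above. The
first lemma shows that these upper bounds imply lower bounds when the parameters
surround the origin.

\begin{lemma}\label{lem:key}
Let $\mathcal A$ be a finite set. For $a\in\mathcal A$, let $y_a\in\R^d$,
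$\gamma_a\in\Gamma(\sigma,\mu_a)$ and $v_a=T_{\gamma_a}-\id$. Suppose that
$\kappa_a\ge0$ and $\tau_{ab}=\tau_{ba}\ge0$ satisfy
\begin{equation}\label{eq:keyhyp}
c(\gamma_a)\le|y_a|^2+\kappa_a,\qquad
W_2^2(\mu_a,\mu_b)\ge|y_a-y_b|^2-\tau_{ab}\qquad(a,b\in\mathcal A).
\end{equation}
Put $\eta_{ab}=(\kappa_a+\kappa_b+\tau_{ab})/2$, and let
$\mathcal I\subset\mathcal A$ be such that $\eta_{ij}$ has a single value
$\eta_0$ for $i,j\in\mathcal I$. Suppose there are vectors
$w^i\in[0,\infty)^{\mathcal A}$ with
\[
w^i_i\ge1,\qquad \sum_aw^i_ay_a=0,\qquad
\sum_{a,b}w^i_aw^j_b\eta_{ab}\le\bar\eta\qquad(i,j\in\mathcal I).
\]
Then for all $i,j\in\mathcal I$,
\[
0\le\ip{y_i}{y_j}+\eta_0-\ip{v_i}{v_j}_\sigma\le2\bar\eta,\qquad
\bigl|\|v_i-v_j\|_\sigma^2-|y_i-y_j|^2\bigr|\le4\bar\eta .
\]
\end{lemma}

\begin{proof}
Fix $a$ and $b$, possibly equal. Let $(X,X')\sim\gamma_a$ and
$(X,X'')\sim\gamma_b$, with $X'$ and $X''$ independent given $X$. Then
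\[
W_2^2(\mu_a,\mu_b)\le\E|X'-X''|^2=c(\gamma_a)+c(\gamma_b)-2\ip{v_a}{v_b}_\sigma .
\]
By \eqref{eq:keyhyp}, all the numbers
$F_{ab}=\ip{y_a}{y_b}+\eta_{ab}-\ip{v_a}{v_b}_\sigma$ are nonnegative.

Put $g_i=\sum_aw^i_av_a$. For $i,j\in\mathcal I$, the properties of the weights
give
\[
0\le F_{ij}\le\sum_{a,b}w^i_aw^j_bF_{ab}\le\bar\eta-\ip{g_i}{g_j}_\sigma .
\]
Taking $i=j$ shows that $\|g_i\|_\sigma^2\le\bar\eta$. The Cauchy--Schwarz
inequality then gives $F_{ij}\le2\bar\eta$. Finally,
$\|v_i-v_j\|_\sigma^2-|y_i-y_j|^2=2F_{ij}-F_{ii}-F_{jj}$.
\end{proof}

The case without errors is a Wasserstein form of the rigidity in \cite{Yokota}.

\begin{lemma}\label{lem:flat}
Let $\W$ be a flat and $y_*\in\Xi_r$. There is a linear isometry
$U_*:\R^d\to L^2(\nu_{y_*};\R^n)$ such that, for each $y\in\Xi$, the optimal plan
from $\nu_{y_*}$ to $\nu_y$ is unique and is induced by $\id+U_*(y-y_*)$.
\end{lemma}

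\begin{proof}
Assume $y_*=0$ and take $\sigma=\nu_0$. For each $y\in\Xi$, choose any optimal
plan $\gamma_y$ from $\sigma$ to $\nu_y$, and put $v_y=T_{\gamma_y}-\id$. Given
$y,y'\in\Xi$, choose $A>0$ so large that $-y/A$ and $-y'/A$ lie in $B(0,r)$.
Apply Lemma \ref{lem:key} to these four points with all errors equal to zero,
using the weights $1$ and $A$ on $y$ and $-y/A$, and likewise for $y'$. This gives
$\ip{v_y}{v_{y'}}_\sigma=\ip y{y'}$. Since $\Xi$ spans $\R^d$, the map
$y\mapsto v_y$ extends to a linear isometry $U_*$.

Next,
$\int|x'-T_{\gamma_y}(x)|^2d\gamma_y=c(\gamma_y)-\|v_y\|_\sigma^2=0$, so
$\gamma_y$ is induced by $\id+v_y$. The plans were arbitrary, so every optimal
plan from $\nu_0$ to $\nu_y$ is induced by a map. The average of two distinct
such plans would be optimal and not induced by a map. This proves uniqueness.
\end{proof}

Given a random vector $X_*\sim\nu_{y_*}$, define the \emph{realization}
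\begin{equation}\label{eq:real}
S_y=X_*+\bigl(U_*(y-y_*)\bigr)(X_*)\qquad(y\in\R^d).
\end{equation}
Thus $S_y=S_0+Uy$ for a random $n\times d$ matrix $U$ with $\E U^\top U=I$, and
$S_y\sim\nu_y$ for $y\in\Xi$.

A \emph{lift} of a measure $\mu$ is a random vector $X\sim\mu$ on the same
probability space as $S$. Its \emph{foot} is $p=\E U^\top(X-S_0)$, and its
\emph{height} is $h=\|X-S_p\|$. The vector $X-S_p$ is orthogonal in $L^2$ to
every $Uy$, so
\begin{equation}\label{eq:pyth}
\|X-S_y\|^2=|p-y|^2+h^2\qquad(y\in\R^d).
\end{equation}
The feet of two lifts $X,X'$ are at distance at most $\|X-X'\|$.

\begin{lemma}\label{lem:pyth}
Let $S$ be a realization of a flat $\W$.
\begin{enumerate}[(a)]
\item If $\nu_y$ is a nearest point of $\W$ to $\mu$ and $y\in\Xi_r$, then $\mu$
has a lift with foot $y$ and height $W_2(\mu,\nu_y)$.
\item Let $\mu,\mu'$ have lifts with feet $p,p'$ and heights $h,h'$. Suppose that
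each lift either has its foot in $\Xi_r$, or has its foot in $\Xi$ and height
$0$. Then, with $\ell=|p-p'|$,
\[
\ell^2-\frac\ell r\,(h^2+h'^2)\le W_2^2(\mu,\mu')\le\ell^2+(h+h')^2 .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Couple $X\sim\mu$ optimally with $S_y$. For $y'\in B(y,r)$,
\[
\|X-S_{y'}\|\ge W_2(\mu,\nu_{y'})\ge W_2(\mu,\nu_y)=\|X-S_y\| .
\]
So $y$ is a local minimizer of \eqref{eq:pyth}, which forces $p=y$.

(b) Let $X,X'$ be the lifts. The upper bound follows from
\[
\|X-X'\|^2=\ell^2+\|(X-S_p)-(X'-S_{p'})\|^2 .
\]
For the lower bound we may assume $\ell>0$. Put $\theta=(p-p')/\ell$. Let
$q=p+r\theta$ if $p\in\Xi_r$, and $q=p$ otherwise. Similarly, let $q'=p'-r\theta$
if $p'\in\Xi_r$, and $q'=p'$ otherwise. Then $q,q'\in\Xi$ and
\[
W_2(\nu_q,\nu_{q'})=|q-p|+\ell+|p'-q'| .
\]
In both cases \eqref{eq:pyth} gives $W_2(\mu,\nu_q)\le|q-p|+h^2/(2r)$, and the
analogous bound holds for $\mu'$. By the triangle inequality,
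$W_2(\mu,\mu')\ge\ell-(h^2+h'^2)/(2r)$. Now use
$W_2^2(\mu,\mu')\ge2\ell\,W_2(\mu,\mu')-\ell^2$.
\end{proof}

The last lemma shows that the tangential part of a map error is of second order.

\begin{lemma}\label{lem:square}
Let $S$ be a realization of $\W$, let $K\ge1$, and let $y_i\in\Xi_r$ satisfy
$|y_i-y_j|\le Kr$. Let $X_i$ be a lift of a measure $\lambda_i$ with
$\|X_i-S_{y_i}\|\le\omega$. Suppose that $W_2^2(\lambda_i,\nu_q)\ge r^2-b$
whenever $|q-y_i|=r$. If $S$ is measurable with respect to a sigma-field
$\mathcal F$ and $V_i=\E[X_i\mid\mathcal F]$, then
\[
\bigl|\|V_i-V_j\|^2-|y_i-y_j|^2\bigr|\le2Kb+6K\omega^2 .
\]
\end{lemma}

\begin{proof}
Let $p_i$ be the foot of $X_i$. Choose a unit vector $\theta$ with
$\ip\theta{p_i-y_i}=|p_i-y_i|$, and put $q=y_i+r\theta$. Then
\[
r^2-b\le\|X_i-S_q\|^2=\|X_i-S_{y_i}\|^2-2r|p_i-y_i|+r^2 ,
\]
so $|p_i-y_i|\le(b+\omega^2)/(2r)$. The vector
$D_i=V_i-S_{y_i}=\E[X_i-S_{y_i}\mid\mathcal F]$ satisfies $\|D_i\|\le\omega$ and
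$\E U^\top D_i=p_i-y_i$. Hence
\[
\|V_i-V_j\|^2-|y_i-y_j|^2=2\ip{y_i-y_j}{(p_i-y_i)-(p_j-y_j)}+\|D_i-D_j\|^2 .
\]
The right side is at most $2K(b+\omega^2)+4\omega^2$ in absolute value.
\end{proof}

\section{Plug-in estimator results}\label{ap:plugin}

This appendix records two standard estimates with the constants we need. All
measures in it are supported in $B(0,R)$. Put
$\MC(\mu,\lambda)=\max_{\gamma\in\Gamma(\mu,\lambda)}\int\ip x{x'}\,d\gamma$, so
that
\[
W_2^2(\mu,\lambda)=\int|x|^2d\mu+\int|x|^2d\lambda-2\MC(\mu,\lambda).
\]
By duality, $\MC(\mu,\lambda)$ is the infimum of $\int f\,d\mu+\int f^*d\lambda$
over convex $R$-Lipschitz functions $f$ on $B(0,R)$, where $f^*$ is the conjugate
taken over that ball. Let $\mathcal C$ be the class of convex $1$-Lipschitz
functions on $B(0,R)$. It follows that
\begin{equation}\label{eq:MC}
|\MC(\mu,\lambda)-\MC(\mu',\lambda)|
\le R\sup_{f\in\mathcal C}\Bigl|\int f\,d(\mu-\mu')\Bigr|\le R\,W_1(\mu,\mu').
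\end{equation}
Chizat et al.\ \cite[proof of Theorem 2]{CRLVP} deduce from Bronshtein's entropy
bound that an empirical measure of $k$ independent samples satisfies
\begin{equation}\label{eq:entropy}
\E\sup_{f\in\mathcal C}\Bigl|\int f\,d(\wh\mu-\mu)\Bigr|\le C_nR\,\rho_n(k).
\end{equation}

\begin{lemma}\label{lem:sample}
With probability at least $1-\delta$, the following hold for all $0\le i\le N$,
all $f\in\mathcal C$ and all $\lambda$ supported in $B(0,R)$:
\begin{gather*}
\Bigl|\int f\,d(\wh\mu_i-\mu_i)\Bigr|\le\frac\Upsilon R,\qquad
|\MC(\wh\mu_i,\lambda)-\MC(\mu_i,\lambda)|\le\Upsilon,\\
|W_2^2(\wh\mu_i,\lambda)-W_2^2(\mu_i,\lambda)|\le4\Upsilon .
\end{gather*}
\end{lemma}

\begin{proof}
Changing one sample changes the supremum in \eqref{eq:entropy} by at most $2R/k$.
By McDiarmid's inequality, it exceeds its mean by $u$ with probability at most
$\exp(-ku^2/(2R^2))$. A union bound over $i$ gives the first claim, and
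\eqref{eq:MC} gives the second. The third follows because $|x|^2$ is convex and
$2R$-Lipschitz on $B(0,R)$.
\end{proof}

The next lemma is the duality argument of \cite{Gigli,DGS,MBNW}.

\begin{lemma}\label{lem:dual}
Let $\phi$ be convex on $\R^n$ with $L$-Lipschitz gradient, $L\ge1$, and let
$\mu=(\nabla\phi)_\sharp\sigma$. Then $\phi$ is $3LR$-Lipschitz on $B(0,R)$, and
there is a convex $3R$-Lipschitz function $g$ with the following property. If
$\supp\sigma'\subset\supp\sigma$ and $\gamma\in\Gamma(\sigma',\mu')$ is
$\zeta$-optimal, then
\begin{align*}
\frac1{2L}\int|x'-\nabla\phi(x)|^2d\gamma
\le{}&\int\phi\,d(\sigma'-\sigma)+\int g\,d(\mu'-\mu)\\
&+\MC(\sigma,\mu)-\MC(\sigma',\mu')+\frac\zeta2 .
\end{align*}
\end{lemma}

\begin{proof}
On $\supp\sigma$ we have $|\nabla\phi|\le R$. Hence
$|\nabla\phi|\le R+2LR\le3LR$ on $B(0,R)$. Put
$g(x')=\max_{|u|\le3R}(\ip u{x'}-\phi(u))$. For $x\in\supp\sigma$ and
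$|x'|\le R$, the point $u=x+(x'-\nabla\phi(x))/L$ lies in $B(0,3R)$. Since
$\phi(u)\le\phi(x)+\ip{\nabla\phi(x)}{u-x}+\frac L2|u-x|^2$, we obtain
\[
\phi(x)+g(x')-\ip x{x'}\ge\frac1{2L}|x'-\nabla\phi(x)|^2 .
\]
By convexity, the left side vanishes at $x'=\nabla\phi(x)$, so
$\int\phi\,d\sigma+\int g\,d\mu=\MC(\sigma,\mu)$. Integrate the inequality
against $\gamma$ and use $\int\ip x{x'}\,d\gamma\ge\MC(\sigma',\mu')-\zeta/2$.
\end{proof}

\section{Proofs for non-compactly supported measures}\label{ap:noncompact}

The velocity field of a Wasserstein geodesic is Lipschitz at interior times
\cite[Chapter 8]{Villani}. We need the following form of this fact.

\begin{lemma}\label{lem:potential}
Let $S_y=S_0+Uy$ be a realization of $\W$. Fix $y\in\Xi_r$ and a unit vector
$\theta\in\R^d$. There is a deterministic function $\psi:\R^n\to\R$ with
$(1/r)$-Lipschitz gradient such that $U\theta=\nabla\psi(S_y)$ almost surely. If
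$X$ is a lift of $\mu$ with foot $p$, then
\[
\Bigl|\ip\theta{p-y}-\int\psi\,d(\mu-\nu_y)\Bigr|\le\frac{\|X-S_y\|^2}{2r}.
\]
\end{lemma}

\begin{proof}
The vectors $S_\pm=S_{y\pm r\theta}$ form an optimal coupling. Thus
$S_+\in\partial\phi(S_-)$ almost surely, for a proper lower semicontinuous convex
function $\phi$. The proximal map $P=(\id+\partial\phi)^{-1}$ is a gradient field
on $\R^n$, and $\id-2P$ is $1$-Lipschitz \cite{Moreau}. Therefore
$x\mapsto(x-P(2x))/r$ is $(1/r)$-Lipschitz and is the gradient of a function
$\psi$. Since $2S_y=S_-+S_+$, we have $P(2S_y)=S_-$, and so
$\nabla\psi(S_y)=(S_y-S_-)/r=U\theta$. For the last claim, take expectations in
\[
|\psi(X)-\psi(S_y)-\ip{U\theta}{X-S_y}|\le|X-S_y|^2/(2r).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:noncompact}]
For $0\le i\le N$, let $X_i$ be the lift of $\mu_i$ from Lemma \ref{lem:pyth}(a).
For $1\le i,j\le N$, choose a unit vector $\theta_{ij}$ with
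$y_i-y_j=|y_i-y_j|\theta_{ij}$. Let $\psi_{ij}$ be the function of Lemma
\ref{lem:potential} for $y_i$ and $\theta_{ij}$. Put
\[
\wh\eps=\max_{0\le i\le N}W_2(\wh\mu_i,\mu_i),\qquad
\xi=\max_{1\le i,j\le N}\Bigl|\int\psi_{ij}\,d(\wh\mu_i-\mu_i)\Bigr| .
\]

We first bound these two quantities. We have
\[
|\nabla\psi_{ij}(m_i)|\le\|\nabla\psi_{ij}(S_{y_i})\|+\frac{\|S_{y_i}-m_i\|}r
\le1+\frac{\eps+M}r\le2+\frac Mr .
\]
By Taylor's formula at $m_i$, the standard deviation of $\psi_{ij}$ under $\mu_i$
is at most $(2+M/r)M+M^2/(2r)\le2M(r+M)/r$. Markov's and Chebyshev's
inequalities, with union bounds, show that each of the events
\begin{equation}\label{eq:events}
\wh\eps^{\,2}\le\frac{4Nw_k}\delta,\qquad
\xi\le\frac{2M(r+M)}r\,N\sqrt{\frac2{\delta k}}
\end{equation}
has probability at least $1-\delta/2$. Fix samples for which both hold. The
hypothesis on $w_k$ then gives $\wh\eps\le r/2$.

Couple $\wh X_i\sim\wh\mu_i$ optimally with $X_i$, and let $p_i$ be the foot of
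$\wh X_i$. Then $|p_i-y_i|\le\wh\eps$ and $\|\wh X_i-S_{y_i}\|\le\eps+\wh\eps$.
So the heights are at most $\eps+\wh\eps$, the feet lie in $\Xi_{r/2}$, and
$|p_i-p_j|\le2Kr$. The proof of Theorem \ref{thm:second} applies to these lifts,
with $(y_i,\eps,r,K)$ replaced by $(p_i,\eps+\wh\eps,r/2,4K)$. It gives
\begin{equation}\label{eq:nc1}
\bigl|\Lambda_{ij}-|p_i-p_j|^2\bigr|\le832K^2(\eps+\wh\eps)^2+32K\zeta .
\end{equation}

Apply Lemma \ref{lem:potential} to $\wh X_i$ and to $X_i$, and subtract. This
gives $|\ip{\theta_{ij}}{p_i-y_i}|\le\xi+(\eps+\wh\eps)^2/r$. Expanding the
square, we obtain
\begin{equation}\label{eq:nc2}
\bigl||p_i-p_j|^2-|y_i-y_j|^2\bigr|\le4Kr\xi+4K(\eps+\wh\eps)^2+4\wh\eps^{\,2}.
\end{equation}
Adding \eqref{eq:nc1} and \eqref{eq:nc2} and inserting \eqref{eq:events} proves
the theorem.
\end{proof}

\end{document}
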